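\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\begin{document}
\mainmatter
\title{Total Completion Time of Multiprocessor Jobs on a Fixed Number of Processors, with and without Energy Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Multiprocessor Jobs on a Fixed Number of Processors}
\institute{}
\maketitle

\begin{abstract}
We study the total completion time of multiprocessor jobs, all available at time zero, on a fixed number of processors.
The processors either work at unit speed, or share an energy budget and draw power $s^\alpha$ at speed $s$, for a fixed rational $\alpha>1$.
Under an energy budget, scheduling two dedicated processors is shown to be NP-hard with preemption and strongly NP-hard without it.
This answers a question of Kononov and Kovalenko and gives a complexity dichotomy for all dedicated systems with an energy budget.
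At unit speed, the preemptive problem is shown to be NP-hard on six dedicated processors and for rigid jobs on eight parallel processors.
We also give a fully polynomial time approximation scheme for preemptive scheduling of dedicated, rigid and malleable (linear speedup) jobs on any fixed number of processors, in both settings.
\end{abstract}

\section{Introduction}

A set $\mathcal{J}=\{1,\dots,n\}$ of jobs, all available at time $0$, has to be executed on $m$ processors.
Job $j$ has a volume $V_j>0$ and may occupy several processors at once.
We use the terminology of~\cite{DrozdowskiBook}.
A \emph{single mode}, or \emph{dedicated}, job needs a prescribed set $fix_j$ of processors.
A \emph{rigid} job needs any $size_j$ processors.
A \emph{malleable} job may use any number of processors up to $\delta_j$, and this number may change over time.
Jobs that run together occupy disjoint sets.
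If preemption is allowed, a job may be interrupted and resumed on any set admissible for it.
A schedule changes its assignment and speeds finitely many times.

The processors of a job have a common speed.
A job on $\ell$ processors of speed $s$ is processed at rate $\ell s$ and draws power $\ell s^\alpha$, where $\alpha>1$ is a fixed rational number.
In the \emph{energy} setting all positive speeds are available, and the total energy must not exceed a budget $E$.
We let the speed of a job vary. This does not affect the optimum, because averaging the speed over the processor time of the job does not increase its energy.
In the \emph{unit speed} setting $s=1$ and energy is ignored.

The goal is to minimize the sum of completion times $\sum C_j$.
The number $m$ is a constant, as it is for a given multi-core device.
We use the three-field notation. For example, $P2|fix_j,pmtn,energy|\sum C_j$ is the preemptive problem on two dedicated processors with an energy budget.
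Problems without the entry $energy$ have unit speed.

\section{Previous Research}

Pruhs et al.~\cite{PUW} and Albers and Fujiwara~\cite{AF} began the study of flow time and energy on one processor.
With release dates and discrete speeds or general power functions, NP-hardness was proved by Barcelo et al.~\cite{Barcelo} and Antoniadis et al.~\cite{AGHV}.
Without release dates, single-processor jobs on identical processors can be scheduled in polynomial time by the method of Shabtay and Kaspi~\cite{SK}.

Kononov and Kovalenko~\cite{KK} considered multiprocessor jobs under an energy budget. Their hardness results take $m$ as part of the input.
For two dedicated processors they obtained the ratio $2^{\alpha/(\alpha-1)}$ with preemption and $2^{(2\alpha-1)/(\alpha-1)}$ without it, and they left the complexity of both problems open.
Their work is continued in~\cite{KZ}. NP-hardness and heuristics for parallel jobs are studied in~\cite{ZS}.

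At unit speed, the non-preemptive problem is strongly NP-hard on two processors, both for dedicated jobs~\cite{CLL} (see also~\cite{HVV}) and for rigid jobs~\cite{LC}.
Less is known about the preemptive problem.
Cai et al.~\cite{CLL} solved $P2|fix_j,pmtn|\sum C_j$ in polynomial time, and Ma\l afiejski et al.~\cite{MKK} solved the case of two-processor jobs on four dedicated processors.
For rigid jobs, Drozdowski and Dell'Olmo~\cite{DD} proved NP-hardness when $m$ is part of the input.
Afrati et al.~\cite{Afrati} gave a polynomial time approximation scheme for preemptive dedicated jobs and fixed $m$, which allows weights and release dates.
To our knowledge, neither NP-hardness nor a fully polynomial time approximation scheme (FPTAS) was known for $Pm|fix_j,pmtn|\sum C_j$ or $Pm|size_j,pmtn|\sum C_j$.

\subsubsection*{Our results.}
We prove the following.
\begin{itemize}
\item Under an energy budget, the problem on two dedicated processors is NP-hard with preemption and strongly NP-hard without it (Theorems~\ref{th:pmtn} and~\ref{th:nonpmtn}).
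Thus the budget makes the polynomial problem of Cai et al.\ hard.
For every fixed family of admissible sets $fix_j$, the energy problem is either solved by sorting or NP-hard (Corollary~\ref{cor:dich}).
\item At unit speed, $P6|fix_j,pmtn|\sum C_j$ and $P8|size_j,pmtn|\sum C_j$ are NP-hard (Theorem~\ref{th:unit}).
\item For every fixed $m$, the preemptive problem has an FPTAS for dedicated, rigid and malleable jobs, in both settings (Theorem~\ref{th:fptas}).
\end{itemize}

The preemptive reductions share one idea.
Two long jobs have to finish at the same moment.
Among the short jobs there are many local choices that cost nothing by themselves, but each shifts one long job against the other. Balancing these shifts is a subset sum problem.
The approximation scheme rests on the fact that all work done in advance on unfinished jobs can be recorded by a constant number of values.

\section{Lower Bounds}

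Put $\beta=1-1/\alpha$ and
$$\phi(u)=u^\beta/\beta,\qquad \psi(u)=\phi'(u)=u^{-1/\alpha}.$$
For a schedule with energy $\mathcal{E}$, let $F=\sum C_j+\mathcal{E}/(\alpha-1)$.
Let $F^*$ be the infimum of $F$ over all schedules, with no budget imposed.
The unit speed setting is treated as the case $\alpha=\infty$, with $\beta=1$, $\phi(u)=u$ and $F=\sum C_j$.

Lemmas~\ref{l:budget} and~\ref{l:price} are versions of the usual Lagrangian elimination of speeds; compare~\cite{PUW,MV,KK}.

\begin{lemma}\label{l:budget}
The optimal total completion time under budget $E$ equals $(\beta F^*)^{1/\beta}E^{-1/(\alpha-1)}$.
A schedule with $F\le cF^*$, stretched in time so that its energy is $E$, is $c^{1/\beta}$-approximate.
\end{lemma}

\textbf{Proof.}
Stretching time by a factor $\lambda$ multiplies $\sum C_j$ by $\lambda$ and $\mathcal{E}$ by $\lambda^{1-\alpha}$.
It therefore preserves $Q=(\sum C_j)^\beta\mathcal{E}^{1/\alpha}$.
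The minimum of $F$ over $\lambda$ is $Q/\beta$.
The stretching with energy $E$ has total completion time $Q^{1/\beta}E^{-1/(\alpha-1)}$. \qed

\medskip
From now on we work with $F$.
If job $j$ runs on $\ell$ processors at rate $\rho$, we call $\sigma_j=\ell^{-\beta}\rho$ its \emph{effective speed}. Its power is then $\sigma_j^\alpha$.
A dedicated or rigid job on $\ell$ processors has \emph{effective volume} $v_j=\ell^{-\beta}V_j$. At unit speed, $\sigma_j=1$ and $v_j$ is the duration of the job.
For such jobs, $F^*$ depends only on the effective volumes and on which sets of jobs can run together.

Let $U(t)$ be the number of unfinished jobs at time $t$, so that $\sum C_j=\int U(t)\,dt$.
Numbers $u_j\ge0$ are \emph{feasible prices} for a schedule if at every time $t$ the prices of the running jobs sum to at most $U(t)$.
They are \emph{tight} if this sum always equals $U(t)$, apart from finitely many moments.

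\begin{lemma}\label{l:price}
For dedicated or rigid jobs and feasible prices, $F\ge\sum_j v_j\phi(u_j)$.
Equality holds if and only if the prices are tight and each job runs at effective speed $u_j^{1/\alpha}$. At unit speed the second condition is void.
\end{lemma}

\textbf{Proof.}
Young's inequality gives
\begin{equation}\label{young}
u+\frac{\sigma^\alpha}{\alpha-1}\ge\sigma\phi(u),
\end{equation}
with equality exactly when $\sigma=u^{1/\alpha}$.
In $F$, bound $U(t)$ from below by the sum of the prices of the running jobs. Then apply (\ref{young}) to each running job and integrate. \qed

\medskip
The next lemma fixes the coarse structure of the schedules in all our reductions.
The jobs are divided into \emph{short} jobs, a set $\mathcal{L}$ of \emph{long} jobs, which may be empty, and $N\ge1$ \emph{closing} jobs.
A closing job cannot run together with any other job.
A schedule is \emph{layered} if the short jobs complete before all long jobs, and both complete before all closing jobs.

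\begin{lemma}\label{l:layer}
Let $R>0$ and $K=N+|\mathcal{L}|$.
Let each long job have $v_j\ge(K+1)R$ and a number $\omega_j\ge1$, with $\sum_{j\in\mathcal{L}}(\omega_j-1)\le N$.
Let each closing job have effective volume $H=(K+1)\bigl(R+\sum_{j\in\mathcal{L}}v_j\phi(\omega_j)\bigr)$. Put
$$T_0=\sum_{j\in\mathcal{L}}v_j\phi(\omega_j)+H\sum_{i=1}^N\phi(i).$$
Then every schedule with $F<T_0+R$ is layered.
\end{lemma}

\textbf{Proof.}
For $1\le u\le K$ we have $\phi(u+1)-\phi(u)\ge\psi(u+1)\ge1/(K+1)$.
Give price $i$ to the closing job that completes $i$-th from the end.

Suppose that a short or long job is unfinished until the first closing job completes.
Raise the price of that closing job to $N+1$, and give price $0$ to all short and long jobs.
These prices are feasible, so $F\ge H\sum_i\phi(i)+H/(K+1)=T_0+R$.

Otherwise, give price $\omega_j$ to each long job and $0$ to each short job.
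While a long job runs, all $N$ closing jobs are unfinished, so these prices are feasible.
If a long job $j$ completes no later than some short job, its price can be raised by $1$.
Then $F\ge T_0+v_j/(K+1)\ge T_0+R$. \qed

\medskip
Closing jobs always receive the prices $1,\dots,N$ as in this proof.

\subsubsection*{Numbers in the reductions.}
In the energy setting we construct real volumes, at least $1$, and numbers $T,\gamma>0$, such that $F^*\le T$ for a positive instance and $F^*\ge(1+\gamma)T$ for a negative one.
The value $F^*$ is monotone in the volumes and homogeneous of degree one.
So we may scale the volumes by a number of order $1/\gamma$ and round them to integers while keeping a gap.
Lemma~\ref{l:budget} with $E=1$ then gives a rational threshold for $\sum C_j$.

All quantities are defined by arithmetic operations and rational powers, and they and $1/\gamma$ are at most exponential in the input length. The rounding therefore takes polynomial time.
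If they are polynomially bounded, the reduction proves strong NP-hardness and excludes an FPTAS unless P${}={}$NP.

We reduce from 3-PARTITION and SUBSET SUM~\cite{GJ}. We write $a(S)=\sum_{t\in S}a_t$.

\begin{lemma}\label{l:ss}
Given positive integers $a_1,\dots,a_q$ and $b\le\sum_t a_t$, it is NP-hard to decide whether $a(S)=b$ for some $S$, even if $a_{t+1}\ge(1+\frac1{8q^2})a_t$ for all $t<q$.
\end{lemma}

\textbf{Proof.}
Take a SUBSET SUM instance $c_1,\dots,c_k$ with target $c\le\sum_i c_i$, and put $\Theta=2\sum_i c_i$.
Use the numbers $3i\Theta+c_i$ for $i=1,\dots,k$, and the numbers $2^h\Theta$ for all $h\ge0$ with $2^h\le3k^2$. Let $b=3k^2\Theta+c$.
A solution of the new instance gives a solution of the old one modulo $\Theta$, and hence exactly.
A solution of the old instance extends by the powers of two, since $\sum_i3i\le3k^2$.
The new numbers are at most $4k^2\Theta$ and differ pairwise by at least $\Theta/2$. It remains to sort them. \qed

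\section{Single Mode Jobs with Energy Constraint}

We first treat two processors, with and without preemption, and then arbitrary dedicated systems.
A job that needs both processors is called \emph{joint}.

\subsection{NP-hardness with Preemption}

\begin{theorem}\label{th:pmtn}
For every rational $\alpha>1$, problems $P2|fix_j,pmtn,energy|\sum C_j$ and $P3|size_j,pmtn,energy|\sum C_j$ are NP-hard.
\end{theorem}

\textbf{Proof.}
Take an instance from Lemma~\ref{l:ss}. Put
$$M=200q^3,\qquad r_t=2(q-t)+1,\qquad \Delta(u)=\phi(u+1)-\phi(u).$$
We denote a job and its effective volume by the same letter.
For each $t$ there is a short job $x_t$ on processor 1 and a short joint job $z_t$, where
$$x_t=\frac{a_t}{\psi(M+r_t)-\psi(M+r_t+1)},\qquad z_t=x_t\,\frac{\Delta(M+r_t)}{\Delta(2M+r_t)}.$$
There are $N=2M-2$ joint closing jobs.
There are two long jobs, $X$ on processor 1 and $Y$ on processor 2, with $\omega_X=\omega_Y=M$. Put
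$$R=1+\sum_t\bigl(x_t\phi(M+r_t)+z_t\phi(2M+r_t+1)\bigr),$$
$$X=(2M+1)R,\qquad Y=X+\frac{\sum_t x_t\psi(M+r_t)-b}{\psi(M)}.$$
Since $x_t\psi(M+r_t)\ge a_t$, we have $Y\ge X$.
Take $H$ and $T_0$ from Lemma~\ref{l:layer}, and let $T=T_0+R-1$.

Let $\pi$ be an order of the $2q$ short jobs, and let $r(j)$ be the position of $j$ counted from the end.
For $\mu\in[M-1,M+1]$ consider the prices
\begin{equation}\label{prices}
u_{x_t}=\mu+r(x_t),\quad u_{z_t}=2M+r(z_t),\quad u_X=\mu,\quad u_Y=2M-\mu.
\end{equation}
Let $\Phi(\pi,\mu)=\sum_j v_j\phi(u_j)$, where the sum includes the closing jobs.

These prices are feasible for every layered schedule whose short jobs complete in the order $\pi$.
Indeed, while $r$ short jobs and both long jobs are unfinished, $U=2M+r$.
The running jobs are then one joint job, or at most one job of processor 1 together with possibly $Y$. Their prices sum to at most $2M+r$.
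If only one long job remains, then $U=2M-1\ge M+1$.
So such a schedule has
\begin{equation}\label{FPhi}
F\ge\Phi(\pi,\mu)\quad\text{for all }\mu\in[M-1,M+1].
\end{equation}

Call $\pi$ \emph{regular} if $x_t$ and $z_t$ occupy positions $r_t$ and $r_t+1$, in some order, for every $t$.
Let $\pi_S$ be the regular order in which $x_t$ precedes $z_t$ exactly for $t\in S$.
Adding $t$ to $S$ changes $\Phi(\pi_S,M)$ by $x_t\Delta(M+r_t)-z_t\Delta(2M+r_t)=0$.
It lowers the derivative in $\mu$ at $M$ by $a_t$. By the choice of $R$ and $Y$,
\begin{equation}\label{regular}
\Phi(\pi_S,M)=T,\qquad \frac{\partial\Phi}{\partial\mu}(\pi_S,M)=b-a(S).
\end{equation}

We claim that $\Phi(\pi,M)\ge T+1$ for every other order.
Let $d_j(r)$ be the increase of the term of job $j$ in $\Phi(\cdot,M)$ when $j$ moves from position $r$ to $r+1$, for $1\le r<2q$.
It equals $x_t\Delta(M+r)$ for $j=x_t$ and $z_t\Delta(2M+r)$ for $j=z_t$.

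Put $\eta=1+2q/M$. Then $\eta^6\le1+1/(8q^2)$.
On each of $[M,M+2q]$ and $[2M,2M+2q]$, the function $\psi$ decreases by a factor of at most $\eta$, and $|\psi'|$ by a factor of at most $\eta^2$.
Also $\psi(M)/|\psi'(M)|=\alpha M$.
By the mean value theorem,
$$\eta^{-2}\alpha Ma_t\le d_j(r)\le\eta^3\alpha Ma_t\qquad\text{for }j\in\{x_t,z_t\}.$$
If $\pi$ is not regular, some job $j'$ with index $t'$ immediately precedes a job $j$ with index $t<t'$.
Swapping them lowers $\Phi(\cdot,M)$ by
$$d_{j'}(r)-d_j(r)\ge\alpha Ma_t(\eta^4-\eta^3)\ge M(\eta-1)\ge1,$$
where $r=r(j)$. Repeated swaps end in a regular order, which proves the claim.

Suppose that $a(S)=b$.
Use the prices (\ref{prices}) for $\pi_S$ and $\mu=M$, and run each job at effective speed $u_j^{1/\alpha}$, so that it lasts $v_j\psi(u_j)$.
Execute the short jobs in the order $\pi_S$ and then $X$, with no gaps on processor 1. Run $Y$ whenever some $x_t$ or $X$ runs.
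The derivative in (\ref{regular}) is zero, which says that the duration of $Y$ equals the total duration of the jobs $x_t$ and $X$.
So $X$ and $Y$ finish together, and the closing jobs follow.
The prices are tight, and $F=T$ by Lemma~\ref{l:price}.

Suppose now that no subset has sum $b$, and take a schedule with $F<T+1$.
It is layered by Lemma~\ref{l:layer}.
By (\ref{FPhi}) and the claim, its short jobs complete in a regular order $\pi_S$.
The derivative in (\ref{regular}) is at least $1$ in absolute value.
The second derivative on $[M-1,M+1]$ is at most $\Lambda=X+Y+\sum_t x_t$ in absolute value.
Hence one of the two values $\mu=M\pm1/\Lambda$ gives $F\ge T+1/(2\Lambda)$ in (\ref{FPhi}).
This is the required gap.

For rigid jobs on three processors, give size 2 to $X$ and the jobs $x_t$, size 1 to $Y$, and size 3 to the joint jobs.
The same sets of jobs can run together, so the proof is unchanged. \qed

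\subsection{NP-hardness without Preemption}

\begin{theorem}\label{th:nonpmtn}
For every rational $\alpha>1$, problem $P2|fix_j,energy|\sum C_j$ is strongly NP-hard. It has no FPTAS unless P${}={}$NP.
\end{theorem}

\textbf{Proof.}
We first encode 3-PARTITION in schedules that have given durations and no idle time. We then use closing jobs to enforce these two conditions.

Let the instance consist of integers $e_1,\dots,e_{3q}\in(B/4,B/2)$ with sum $qB$. Put
$$n_1=\sum_{i=1}^q(i+2),\qquad D=B+(2q+7)(n_1qB+2).$$
There are $n_0=n_1+2q$ short jobs, with the following nominal durations $\bar p_j\ge1$.
\begin{itemize}
\item Processor 1 has $3q$ \emph{item} jobs of durations $D+e_j$, and $n_1-3q$ \emph{padding} jobs of duration $D$.
\item Processor 2 has $q$ jobs. The $i$-th has duration $(i+2)D+B$.
\item There are $q$ joint \emph{separators}. The $k$-th has duration $z_k=D-\frac{D-B}{k+7/2}$.
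\end{itemize}
Call a non-preemptive schedule of these jobs \emph{compact} if it uses the nominal durations and neither processor is idle before the end.

Consider a compact schedule. Let $I_k$ be the set of indices of the jobs of processor 2 completed before separator $k$.
The jobs of processor 1 completed before this separator have the same total duration.
Since $D>qB$, there are exactly $\sum_{i\in I_k}(i+2)$ of them, and their numbers $e_j$ sum to $|I_k|B$.

The total completion time has two parts.
The first is the sum obtained when each of the three groups is scheduled alone, in its own order.
The second accounts for the delays between separators and other jobs. It equals $\sum_k g_k(I_k)$, where
\begin{align*}
g_k(I)&=z_k(n_1+q)+\sum_{i\in I}\bigl((i+2)D+B-(i+3)z_k\bigr)\\
&=z_k(n_1+q)+(D-B)\sum_{i\in I}\frac{i-k-1/2}{k+7/2}.
\end{align*}
Thus $g_k$ is minimized by $I=\{1,\dots,k\}$. Any other set gives a value larger by at least $(D-B)/(2q+7)=n_1qB+2$.

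Let $T_1$ be the sum of the minima of the $g_k$, the number $Dn_1(n_1+1)/2$, and the total completion times of the second and third groups when each is scheduled alone in increasing order of durations.
Put $T_2=T_1+n_1qB$.

If a 3-partition exists, run the $i$-th triple and $i-1$ padding jobs alongside job $i$ of processor 2, and follow them by separator $i$. Doing so for $i=1,\dots,q$ gives a compact schedule with $\sum C_j\le T_2$.
Conversely, a compact schedule with $\sum C_j<T_2+2$ has $I_k=\{1,\dots,k\}$ for all $k$. The separators then cut the items into $q$ sets of sum $B$, which form a 3-partition.

We now define the energy instance. Put
$$\varepsilon=(n_0+1)^{-2},\qquad \bar p=\max_j\bar p_j,\qquad M=\lceil2^{\alpha+2}(T_2+1)\bar p^{\,2}/\varepsilon^2\rceil.$$
Give each short job the effective volume $v_j=\bar p_j(M|fix_j|)^{1/\alpha}$.
Add $N=2M$ joint closing jobs and no long jobs.
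Apply Lemma~\ref{l:layer} with $R=T_2+1+(M/\beta)\sum_j|fix_j|\bar p_j$, and let $T=T_0+R-1$.

In a layered schedule, all short jobs end by the time $\tau$ at which the first closing job starts.
Let $p_j$ be their actual durations, and let $\iota$ be the total idle time of the two processors before $\tau$. Then $2\tau=\iota+\sum_j|fix_j|p_j$.
The closing jobs contribute at least $2M\tau+T_0$ to $F$, by Lemma~\ref{l:price}.
A short job uses energy at least $M|fix_j|\bar p_j^{\,\alpha}p_j^{1-\alpha}$.
With the sums taken over the short jobs, this gives
\begin{equation}\label{transfer}
F\ge T-T_2+\sum_jC_j+M\iota+M\sum_j|fix_j|\,\bar p_j\,\chi(p_j/\bar p_j),
\end{equation}
where $\chi(\xi)=\xi+\xi^{1-\alpha}/(\alpha-1)-1/\beta$.
Equality holds if the short jobs have constant speeds and the closing jobs are run optimally from time $\tau$.

The function $\chi$ is convex, $\chi(1)=\chi'(1)=0$, and $\chi''\ge2^{-\alpha-1}$ on $(0,2]$. Therefore
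$$\chi(\xi)\ge2^{-\alpha-2}\min\{1,(\xi-1)^2\}.$$

If a 3-partition exists, the compact schedule above gives $F\le T$.
Conversely, let $F<T+1$.
The schedule is layered, and each of the last three terms in (\ref{transfer}) is less than $T_2+1$.
By the choice of $M$, we get $\iota<\varepsilon$ and $|p_j-\bar p_j|<\varepsilon$ for all short jobs.

When a separator starts, consider the total nominal duration of the single-processor jobs completed on each processor.
These two integers differ by less than $(n_0+1)\varepsilon<1$, so they are equal.
Hence the same sequences define a compact schedule.
Each completion time changes by less than $(n_0+1)\varepsilon$, so the total is less than $T_2+2$, and a 3-partition exists.

All numbers, and the number of jobs, are polynomially bounded in $q$ and $B$. The relative gap is $1/T$. \qed

\subsection{Arbitrary Dedicated Systems}

\begin{corollary}\label{cor:dich}
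Fix a rational $\alpha>1$ and a finite family $\mathcal{F}$ of nonempty processor sets. Consider the energy problem restricted to jobs with $fix_j\in\mathcal{F}$.
If the relation ``has a common processor with'' is transitive on $\mathcal{F}$, an optimal schedule is obtained by sorting, with or without preemption.
Otherwise the problem is NP-hard with preemption and strongly NP-hard without it.
\end{corollary}

\textbf{Proof.}
In the first case the relation is an equivalence.
Jobs of one class exclude each other, and jobs of different classes do not interact.
Give price $r$ to the job that completes $r$-th from the end in its class. These prices are feasible.
The bound of Lemma~\ref{l:price} is smallest when each class is in non-decreasing order of $v_j$.
It is attained by running each class in this order, without gaps, at effective speeds $r^{1/\alpha}$. Lemma~\ref{l:budget} adjusts the speeds to the budget.

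In the second case $\mathcal{F}$ contains two disjoint sets and a third set that meets both.
They have the same conflicts as $\{1\}$, $\{2\}$ and $\{1,2\}$.
So the two reductions apply with the same effective volumes. \qed

\section{Preemptive Jobs with Unit Speed}

At unit speed a change of order no longer changes the durations.
We shift the long jobs against each other by choosing which short jobs run side by side.

\begin{theorem}\label{th:unit}
Problems $P6|fix_j,pmtn|\sum C_j$ and $P8|size_j,pmtn|\sum C_j$ are NP-hard.
\end{theorem}

\textbf{Proof.}
Take an instance from Lemma~\ref{l:ss}. We use only that $a_1<\dots<a_q$.
For each $t$ there is a group of four short jobs, each of duration $a_t$.
There are long jobs $X$ and $Y$, and in the rigid case a third long job $Z$. The closing jobs use all processors.
The table gives the requirements of the jobs, their numbers $\omega_j$, and a parameter $\lambda$.

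\begin{center}
\begin{tabular}{ll|cccc|ccc|ccc}
 & & \multicolumn{4}{c|}{short jobs of a group} & $X$ & $Y$ & $Z$ & $N$ & $K$ & $\lambda$\\
\hline
$m=6$ & $fix_j$ & $\{1\}$ & $\{1,2,3\}$ & $\{4,5\}$ & $\{4,6\}$ & $\{2,6\}$ & $\{3,5\}$ & -- & 2 & 4 & 1\\
 & $\omega_j$ & 0 & 2 & 2 & 2 & 2 & 2 & -- & & &\\
\hline
$m=8$ & $size_j$ & 3 & 3 & 4 & 4 & 2 & 1 & 4 & 9 & 12 & 2\\
 & $\omega_j$ & 4 & 4 & 6 & 6 & 4 & 2 & 6 & & &
\end{tabular}
\end{center}

In both cases the long jobs can all run together, and their numbers $\omega_j$ sum to $K=N+|\mathcal{L}|$.
Moreover, any set of short and long jobs that can run together contains at most two short jobs and has $\sum\omega_j\le K$.
For $m=6$ this holds because each short job uses processor 1 or 4, and the conflicts among the five sets with $\omega_j=2$ form a 5-cycle.
For $m=8$, at most two jobs of size at least 3 fit. With two of them, $\sum\omega_j=2\sum size_j-4\le12$. With at most one, $\sum\omega_j\le6+4+2$.

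Call such a set \emph{full} if it has two short jobs and $\sum\omega_j=K$.
Up to exchanging equal jobs, there are exactly two ways to cover a group by two full sets:

\begin{center}
\begin{tabular}{l|c|c}
 & first way & second way\\
\hline
$m=6$ & $(\{1\},\{4,5\},X)$, $(\{1,2,3\},\{4,6\})$ & $(\{1\},\{4,6\},Y)$, $(\{1,2,3\},\{4,5\})$\\
$m=8$ & $(3,3,X)$, $(4,4)$ & $(3,4,Y)$, $(3,4,Y)$
\end{tabular}
\end{center}

If each of the two sets runs for time $a_t$, the first way gives $X$ time $a_t$, and the second gives $Y$ time $\lambda a_t$. No other long job is processed.

Put
$$R=1+\sum_{j\text{ short}}v_j\omega_j+\sum_t2a_t\bigl(4(q-t)+3\bigr),\qquad L=(K+1)R.$$
Let the long jobs have durations
$$v_X=L+b,\qquad v_Y=L+\lambda\Bigl(\sum_ta_t-b\Bigr),\qquad v_Z=L.$$
Take $H$ and $T_0$ from Lemma~\ref{l:layer}, and let $T=T_0+R-1$.

In a layered schedule, rank the short jobs from the end by completion time, breaking ties arbitrarily.
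Give price $\lceil r/2\rceil+\omega_j$ to the short job $j$ of rank $r$, and price $\omega_j$ to each long job.
While $r\ge1$ short jobs remain, the running jobs have total price at most
$$\lceil r/2\rceil+\lceil(r-1)/2\rceil+K=r+K=U.$$
Suppose that no short job remains, and that $k$ long jobs, but not all, are complete. Then $U=K-k$, while the remaining long jobs have total price at most $K-2k$.
So the prices are feasible. Lemma~\ref{l:price} and the rearrangement inequality give
\begin{equation}\label{unitLB}
\sum C_j\ge\sum_jv_ju_j\ge T.
\end{equation}
Since the $a_t$ are distinct, the second inequality is an equality exactly when group $t$ has ranks $4(q-t)+1,\dots,4(q-t)+4$ for every $t$.

Suppose that $a(S)=b$. Run the groups in the order $1,\dots,q$, in the first way for $t\in S$ and in the second way otherwise.
Each long job then has remaining duration $L$. Run them together, and finish with the closing jobs.
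The prices are tight, so $\sum C_j=T$.

Conversely, let $\sum C_j\le T$. The schedule is layered, and both inequalities in (\ref{unitLB}) are equalities.
While $2i$ short jobs remain, tightness forces the running set to be full and to contain the jobs of ranks $2i$ and $2i-1$.
These two jobs belong to one group and have equal durations.
By induction from $i=2q$ downwards, they start together and finish together, and no other short job is processed meanwhile.
So every group is run in one of the two ways. Let $S$ be the set of groups run in the first way.

After the short jobs, tightness forces all long jobs to run together, and it fails if one of them completes before another.
Their remaining durations are therefore equal. For $X$ and $Y$ this reads
$$L+b-a(S)=L+\lambda(a(S)-b),$$
so $a(S)=b$. All durations are integers of polynomial length, and the reduction is polynomial. \qed

\section{Approximation Scheme for Preemptive Jobs}

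We treat all job models and both settings at once.
The \emph{type} of a job is the family of processor sets on which it may run.
Let $k$ be the number of types. It is bounded by a function of $m$.
We number the jobs of each type in non-decreasing order of volumes, and put $V=\sum_jV_j$.

\subsection{Plans}

A \emph{slot} $s$ consists of a type and a set admissible for that type. Let $\ell_s$ be the size of this set.
A \emph{configuration} is an ordered list of slots with pairwise disjoint sets. The number $\kappa$ of configurations is bounded by a function of $m$.
A \emph{block} is a configuration with a volume $d_s\ge0$ for each of its slots. Put
$$\|d\|=\Bigl(\sum_s(\ell_s^{-\beta}d_s)^\alpha\Bigr)^{1/\alpha},$$
which means $\max_s d_s/\ell_s$ at unit speed.
For a block $b$ and a type $c$, let $g_{b,c}(i)$ be the sum of the $i$ largest volumes of slots of type $c$, or of all such volumes if there are fewer than $i$.

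A \emph{plan} is a sequence of blocks and \emph{marks}, with one mark for each job, that ends with a mark.
The marks of each type must appear in the order of the numbering. A mark is a promise that the job is complete.
A block followed by $u$ marks costs $\phi(u)\|d\|$, and the cost of a plan is the sum over its blocks.

For a set $S$ of jobs, let $S_b$ consist of those marked after block $b$.
The plan is \emph{valid} if, for each type $c$ and each set $S$ of jobs of that type,
\begin{equation}\label{hall}
\sum_{j\in S}V_j\le\sum_bg_{b,c}(|S_b|).
\end{equation}
Conditions of this kind are known from preemptive scheduling on uniform processors~\cite{GS,FG}.

\begin{lemma}\label{l:plan}
A valid plan can be turned in polynomial time into a schedule whose value $F$ is at most the cost of the plan.
\end{lemma}

\textbf{Proof.}
Give a block followed by $u$ marks the duration $\tau=\|d\|\psi(u)$, and let slot $s$ work at rate $d_s/\tau$.
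At unit speed, $\tau=\|d\|$ and each slot has at least this rate.
If all jobs complete by their marks, the block contributes at most $\phi(u)\|d\|$ to $F$.

Fix a type $c$. An \emph{assignment} for block $b$ places distinct jobs of type $c$, marked after $b$, in distinct slots of that type. Slots may stay empty.
By dividing the duration of the block we can realize any convex combination of its assignments.
Summing over the blocks gives a polytope $\mathcal{P}$ of vectors of processed volumes.

Suppose that no point of $\mathcal{P}$ dominates $(V_j)$. Then there is $y\ge0$ with $\sum_jy_jV_j>\max_{x\in\mathcal{P}}\sum_jy_jx_j$.
Let $S(\theta)=\{j:y_j>\theta\}$.
In each block a best assignment pairs the largest $y_j$ with the largest volumes. Hence
$$\max_{x\in\mathcal{P}}\sum_jy_jx_j=\int_0^\infty\sum_bg_{b,c}(|S(\theta)_b|)\,d\theta\ge\int_0^\infty\sum_{j\in S(\theta)}V_j\,d\theta=\sum_jy_jV_j,$$
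a contradiction.
There are $O(n^m)$ assignments per block, so linear programming finds a dominating point. Surplus processing is replaced by idle time.
Different types use different slots and are handled independently. \qed

\begin{lemma}\label{l:round}
Let $h>0$, and let $\hat V_j$ be $V_j$ rounded up to a multiple of $h$. Put $\nu=n(\kappa+1)mh$.
For every schedule there is a plan that is valid for the volumes $\hat V_j$, has cost at most $F+\nu\phi(n)$, and whose slot volumes are multiples of $h$ with sum at most $V+\nu$.
\end{lemma}

\textbf{Proof.}
Suppose that jobs $j<j'$ have the same type and $C_j>C_{j'}$.
The remaining volume of $j$ is at most that of $j'$ at time $0$, and is larger at time $C_{j'}$.
At some earlier moment the two are equal, and we exchange the roles of the jobs from that moment on.
This swaps their completion times and preserves $F$.
Repeating the exchange, we may assume that the jobs of each type complete in the order of their numbers.

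Cut the schedule into at most $n$ phases at the completion times.
At each moment list the running jobs in non-increasing order of their rates. This defines a configuration and slot rates $\rho_s(t)$.
Merge all moments of one phase with the same configuration into one block, with $d_s=\int\rho_s(t)\,dt$.
List the blocks phase by phase, and put the marks at the ends of the phases.

The total power at time $t$ is $\|\rho(t)\|^\alpha$.
By (\ref{young}) and the triangle inequality, the moments of a block contribute at least
$$\phi(u)\int\|\rho(t)\|\,dt\ge\phi(u)\|d\|$$
to $F$, where $u$ jobs are unfinished in the phase. At unit speed the same bound holds because $\|\rho(t)\|=1$.
So the plan costs at most $F$.

At each moment of block $b$, a set $S$ of jobs of type $c$ receives at most the total rate of the first $|S_b|$ slots of type $c$.
It therefore receives at most $g_{b,c}(|S_b|)$ in the block, and (\ref{hall}) holds.

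Now round all slot volumes up to multiples of $h$.
Before the mark of each job, insert a block with one slot of its type and volume $h$.
The plan becomes valid for $\hat V$.
There are at most $n(\kappa+1)$ blocks, and in each the total volume and the norm grow by at most $mh$. \qed

\subsection{Dynamic Programming}

Condition (\ref{hall}) consists of exponentially many inequalities, but it can be checked with constantly many counters.
For a prefix of a plan, a type $c$ and $i\ge0$, define
$$f_c(i)=\min_S\Bigl(\sum_bg_{b,c}(|S_b|+i)-\sum_{j\in S}\hat V_j\Bigr).$$
Here $b$ ranges over the blocks of the prefix, and $S$ over the sets of jobs of type $c$ marked in it.
Informally, $f_c(i)$ is the work that could already have been done on $i$ unmarked jobs.
A block has at most $m$ slots, so $f_c(m+1)=f_c(m)$, and only $f_c(0),\dots,f_c(m)$ need to be stored.

For the empty prefix all counters are $0$.
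When a block $b$ is appended, $S_b$ is empty for every eligible $S$. So, for every type,
\begin{equation}\label{dp1}
f_c(i)\leftarrow f_c(i)+g_{b,c}(i).
\end{equation}
When the mark of a job $j$ of type $c$ is appended, a set $S$ either omits $j$ or contains it. In the second case $j$ adds one to $|S_b|$ for every block of the prefix. So, simultaneously for all $i$,
\begin{equation}\label{dp2}
f_c(i)\leftarrow\min\{f_c(i),\,f_c(i+1)-\hat V_j\},
\end{equation}
and the counters of the other types do not change.
A complete plan is valid for $\hat V$ exactly when $f_c(0)\ge0$ for every $c$.

Given a rational $\varepsilon\in(0,1]$, take
$$h=\frac{\varepsilon V}{n^2m^2(\kappa+1)}.$$
Then $\nu=\varepsilon V/(nm)\le V$ and $\sum_j\hat V_j\le2V$.
Along the plan of Lemma~\ref{l:round}, all counters are thus multiples of $h$ in $[-2V,2V]$.

Build a directed graph.
A vertex records the number of marked jobs of each type and values of all counters in this range.
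An arc of length $0$ appends the next mark of some type, according to (\ref{dp2}).
If $u\ge1$ jobs are unmarked, an arc of length $\phi(u)\|d\|$ appends a block whose volumes are multiples of $h$ in $[0,2V]$, according to (\ref{dp1}).
Find a shortest path from the zero vertex to a vertex where all jobs are marked and all $f_c(0)\ge0$.
For fixed $m$ the graph has $(n/\varepsilon)^{O(km)}$ vertices and arcs.

The path is a valid plan of polynomial length.
By Lemmas~\ref{l:plan} and~\ref{l:round}, it gives a schedule with $F\le F^*+\nu\phi(n)$.
Every running job is unfinished, and its effective speed is at least $1/m$ times its rate. Applying (\ref{young}) with $u=1$ to each running job gives $F^*\ge\phi(1)V/m$.
Since $\phi(n)\le n\phi(1)$,
$$F\le F^*+\frac{\varepsilon V}{nm}\,n\phi(1)\le(1+\varepsilon)F^*.$$

At unit speed this is the required guarantee.
In the energy setting, we compute the arc lengths and block durations with relative error $\varepsilon$.
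We then stretch the schedule as in Lemma~\ref{l:budget}, rounding the stretching factor upwards so that the budget is respected.
The resulting ratio is $(1+O(\varepsilon))^{1/\beta}=1+O(\varepsilon)$.
We have proved the following theorem.

\begin{theorem}\label{th:fptas}
Fix $m$. Preemptive scheduling of dedicated, rigid and malleable jobs on $m$ processors to minimize $\sum C_j$ admits an FPTAS, both at unit speed and under an energy budget with a fixed rational $\alpha>1$.
The same holds if each job has an arbitrary family of admissible processor sets.
With $k$ job types, the running time is $(n/\varepsilon)^{O(km)}$ times a polynomial in the input length.
\end{theorem}

\section*{Conclusion}

For a fixed number of processors, the preemptive total completion time problem for dedicated or rigid jobs is NP-hard in general and has an FPTAS, with or without an energy budget.
Under a budget, a dedicated system is hard as soon as it contains two disjoint processor sets that are both met by a third.
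In such a system the non-preemptive problem has no FPTAS unless P${}={}$NP, whereas the preemptive problem has one.

At unit speed, our results leave open the complexity of the preemptive problem on three to five dedicated processors and for rigid jobs on three to seven processors.
We also do not know whether the NP-hard unit speed cases have exact pseudopolynomial algorithms.
The questions in~\cite{KK} about an unbounded number of processors are not addressed here.

\begin{thebibliography}{99}

\bibitem{Afrati}
Afrati, F., Bampis, E., Fishkin, A.V., Jansen, K., Kenyon, C.: Scheduling to minimize the average completion time of dedicated tasks. In: FSTTCS 2000. LNCS, vol. 1974. Springer (2000)

\bibitem{AF}
Albers, S., Fujiwara, H.: Energy-efficient algorithms for flow time minimization. ACM Trans. Algorithms 3(4) (2007)

\bibitem{AGHV}
Antoniadis, A., Graafsma, D., Hoeksma, R., Vlasiou, M.: Refining the complexity landscape of speed scaling: hardness and algorithms. arXiv:2512.17663 (2025)

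\bibitem{Barcelo}
Barcelo, N., Kling, P., Nugent, M., Pruhs, K., Scquizzato, M.: On the complexity of speed scaling. In: MFCS 2015. Springer (2015)

\bibitem{CLL}
Cai, X., Lee, C.-Y., Li, C.-L.: Minimizing total completion time in two-processor task systems with prespecified processor allocations. Naval Res. Logist. 45, 231--242 (1998)

\bibitem{DrozdowskiBook}
Drozdowski, M.: Scheduling for Parallel Processing. Springer (2009)

\bibitem{DD}
Drozdowski, M., Dell'Olmo, P.: Scheduling multiprocessor tasks for mean flow time criterion. Comput. Oper. Res. 27, 571--585 (2000)

\bibitem{FG}
Federgruen, A., Groenevelt, H.: Preemptive scheduling of uniform machines by ordinary network flow techniques. Management Sci. 32, 341--349 (1986)

\bibitem{GJ}
Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)

\bibitem{GS}
Gonzalez, T., Sahni, S.: Preemptive scheduling of uniform processor systems. J. ACM 25, 92--101 (1978)

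\bibitem{HVV}
Hoogeveen, J.A., van de Velde, S.L., Veltman, B.: Complexity of scheduling multiprocessor tasks with prespecified processor allocations. Discrete Appl. Math. 55, 259--272 (1994)

\bibitem{KK}
Kononov, A., Kovalenko, Yu.: Minimizing total completion time in multiprocessor job systems with energy constraint. arXiv:2107.10142 (2021)

\bibitem{KZ}
Kononov, A., Zakharova, Yu.: Speed scaling scheduling of multiprocessor jobs with energy constraint and total completion time criterion. Int. J. Artif. Intell. 21(2), 109--129 (2023)

\bibitem{LC}
Lee, C.-Y., Cai, X.: Scheduling one and two-processor tasks on two parallel processors. IIE Trans. 31, 445--455 (1999)

\bibitem{MKK}
Ma\l afiejski, M., Kuszner, \L., Kubale, M.: Preemptive scheduling of biprocessor tasks on dedicated machines to minimize sum of completion times (in Polish). Zeszyty Naukowe Politechniki \'Sl\k{a}skiej, Automatyka 134 (2002)

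\bibitem{MV}
Megow, N., Verschae, J.: Dual techniques for scheduling on a machine with varying speed. SIAM J. Discrete Math. 32(3) (2018)

\bibitem{PUW}
Pruhs, K., Uthaisombut, P., Woeginger, G.: Getting the best response for your erg. ACM Trans. Algorithms 4(3) (2008)

\bibitem{SK}
Shabtay, D., Kaspi, M.: Parallel machine scheduling with a convex resource consumption function. Eur. J. Oper. Res. 173, 92--107 (2006)

\bibitem{ZS}
Zakharova, Yu., Sakhno, M.: Complexity and heuristic algorithms for speed scaling scheduling of parallel jobs with energy constraint. J. Comput. Appl. Math. 457, 116254 (2025)

\end{thebibliography}
\end{document}
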